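# Exchanging Stimulus and Response in Average Classification Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification accuracy is often used as a stand-in for the mutual information between a stimulus $X$ and a response $Y$. Zheng and Benjamini made this quantitative through the $k$-class average Bayes error, the optimal error in deciding which of $k$ random stimuli produced a response. Exchanging $X$ and $Y$ preserves the mutual information but gives a different task: to decide which of $k$ responses belongs to a stimulus.

We determine exactly how far the two errors can differ. Among all distributions with a given forward error curve, one explicit model minimizes all the reverse errors simultaneously. This yields the exact set of attainable pairs of errors, for any numbers of classes and any top-$r$ criteria. The two top-1 errors always differ by less than $(1-\log 2)/2\approx 0.153$, and the worst case tends to about $0.1465$ as $k\to\infty$. Nevertheless, one error can be of the order of the square root of the other. The estimator of Zheng and Benjamini can even be exact for every $k$ in one direction and tend to zero in the other. As a by-product, we obtain the optimal random coding bound among monotone functions of the information density.

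## 1 Introduction

A common way to measure how much a brain region knows about a stimulus is to run an identification experiment. Given a recorded response, a classifier must pick the stimulus that evoked it from a list of candidates [2]. Zheng and Benjamini [1] isolated the population quantity behind such experiments, the *average Bayes error* $e_k$ for $k$ independently sampled stimuli. They argued that in a high-dimensional regime

$$e_k\approx\pi_k\big(\sqrt{2I(X;Y)}\big),\qquad \pi_k(\mu)=1-\mathbf E\,\Phi(\xi+\mu)^{k-1},$$

where $\xi$ is standard normal with distribution function $\Phi$. Inverting this relation gives their estimator $\hat I_{HD}$. Later work related $e_k$ to mutual information outside this regime [3] and studied its dependence on $k$ [4].

A footnote in [1] observes that the sampling scheme treats $X$ and $Y$ differently, although $I(X;Y)$ is symmetric. We ask what this asymmetry does to the error itself. The reverse task, with error $\tilde e_k$, is already in use: both directions are reported in fMRI decoding [5] and in image–text retrieval [6]. When the two accuracies disagree, one would like to know how much of the disagreement can be intrinsic to the distribution.

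The closest earlier work is in channel coding, where $e_k$ is the error probability of a random code with $k$ words. Exact expressions for it are known [7, 8], as are upper bounds in terms of the information density [7, 9, 10]. Barman and Fawzi [11] sharply compared its success probability with a linear programming relaxation. On the exponential scale the asymmetry is familiar, since random coding exponents are governed by Sibson's information, which is not symmetric [12]. Such quantities can be compared with Rényi divergences by changing the order (cf. [13]). None of these results determines the possible values of $(e_k,\tilde e_k)$, and we know of no earlier treatment of that question.

### 1.1 Our contributions

Our main result is that a single family of distributions is extremal. In an *arc model*, the stimulus is a point on a circle and the response is an arc of random length containing it. We show that every distribution has the same forward errors as exactly one arc model, and that all its reverse errors are at least those of that model.

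This reduces the comparison of the two directions to a concave optimization, which we solve explicitly. For two classes, the attainable pairs in $[0,\frac12]^2$ are exactly those with

$$2e_2^2\le \tilde e_2\le\sqrt{e_2/2}.$$

For general $k$ the boundary is a parametric curve, and we deduce that

$$|e_k-\tilde e_k|<\frac{1-\log 2}{2}$$

for every distribution and every $k$. If the classifier may return a list of candidates, the best universal constant is $1/4$.

Section 2.1 fixes notation, Section 2.2 gives the extremality result, and Section 2.3 describes the attainable errors. Section 2.4 applies the theory to $\hat I_{HD}$. Examples follow in Section 3 and a discussion in Section 4. The proofs are collected in the Appendix.

## 2 Theory

### 2.1 Setting

Let $(X,Y)$ have an arbitrary law $P$ on a product of standard Borel spaces, and put $Q=P_X\times P_Y$. Logarithms are natural.

A *task* is a pair of integers $a=(k,r)$ with $1\le r<k$. Draw $k$ independent pairs $(X_i,Y_i)\sim P$ and an independent uniform index $Z$. In the *forward* direction one sees $X_1,\dots,X_k$ and $Y_Z$. In the *reverse* direction one sees $Y_1,\dots,Y_k$ and $X_Z$. In both, one names $r$ indices and errs if $Z$ is not among them.

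Write $e_a$ and $\tilde e_a$ for the two minimal error probabilities, and $c_a=1-r/k$ for the error of guessing. We abbreviate the task $(k,1)$ to $k$, so that $e_k$ is the quantity $e_{ABE,k}$ of [1].

Let $L$ be the density, with respect to $Q$, of the absolutely continuous part of $P$. For $t>0$ define

$$S_y(t)=P_X\{x:L(x,y)>t\},\qquad \tilde S_x(t)=P_Y\{y:L(x,y)>t\}.$$

These are called width functions in channel simulation [14]. They have the same average, $S(t)=Q\{L>t\}$.

For $s\in[0,1]$ define

$$f_a(s)=\tfrac1k\,\mathbf E\big(\mathrm{Bin}(k,s)-r\big)_+=\mathbf E(s-B_a)_+,\qquad \psi_a(s)=f_a(s)/s,$$

where $B_a\sim\mathrm{Beta}(r,k-r)$. The two expressions for $f_a$ agree because both vanish at zero and have derivative $\Pr[\mathrm{Bin}(k-1,s)\ge r]$. Thus $f_a$ is strictly convex, and $\psi_a$ is a polynomial with $\psi_a(0)=0$. For $r=1$,

$$\psi_k(s)=1-\frac{1-(1-s)^k}{ks}=1-\frac1k\sum_{j=0}^{k-1}(1-s)^j .$$

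Integrals without limits are over $t\in(0,\infty)$.

### 2.2 Extremality result

We begin with a form of the exact random coding formula (cf. [7, 8, 11]).

**Lemma 1.** *Almost surely $\int S_Y\le1$ and $\int\tilde S_X\le1$. Moreover,*

$$e_a=\mathbf E\int f_a(S_Y(t))\,dt,\qquad \tilde e_a=\mathbf E\int f_a(\tilde S_X(t))\,dt.$$

The two directions therefore split the same function $S$ in two ways. By convexity, the error is smallest when every query has the same width function. The next inequality limits how uneven the other splitting can be.

**Lemma 2.** *If $F:(0,\infty)\to[0,1]$ is nonincreasing and $\int F\le1$, then for every $\tau>0$,*

$$\int F(t)\min\{\tau F(t),1\}\,dt\le\int_0^\tau F(t)\,dt.$$

Given a random variable $W\in[0,1]$, define the *arc model* as follows. Let $X$ be uniform on $\mathbb R/\mathbb Z$ and $V$ uniform on $[0,1]$, with $X,V,W$ independent. Set $Y=(W,\,X-WV)$. The response specifies an arc of length $W$, on which the stimulus is conditionally uniform.

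In the forward direction, all candidates inside the arc are tied. In the reverse direction, the classifier can prefer the shortest of the arcs that cover the stimulus. Put

$$H_W(t)=\mathbf E\big[W\,1\{tW<1\}\big].$$

**Theorem 1.** *For every $P$ there is a random variable $W\in[0,1]$, whose law is determined by $(e_k)_{k\ge2}$, such that for all tasks $a$ and $b$,*

$$e_a=\mathbf E\,\psi_a(W),\qquad \tilde e_b\ge\int f_b(H_W(t))\,dt.$$

*For every law of $W$, the arc model satisfies both relations with equality.*

The same argument gives a coding bound. Let $\imath=\log L(X,Y)$ be the information density, taken to be $+\infty$ on the singular part of $P$.

**Corollary 1.** *Both $e_k$ and $\tilde e_k$ are at most $\mathbf E\,\psi_k(\min\{1,e^{-\imath}\})$. If $F$ is nondecreasing and $e_k\le\mathbf E F(e^{-\imath})$ for every $P$, then $F(w)\ge\psi_k(\min\{1,w\})$ for all $w\ge0$.*

In particular, this improves the bounds of Polyanskiy, Poor and Verdú [7], Yassaee, Aref and Gohari [9], and Li and Anantharam [10, Theorem 1]. Their functions are, respectively,

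$$\min\Big\{1,\frac{(k-1)w}2\Big\},\qquad \frac{(k-1)w}{1+(k-1)w},\qquad 1-(1-\min\{1,w\})^{(k+1)/2}.$$

Bounds that use more than the law of $\imath$, such as the random coding union bound [7], can still be smaller.

### 2.3 Attainable errors

Fix a forward task $a$ and a reverse task $b$. Define

$$g_a(t)=\begin{cases}c_a,&t<1,\\ \psi_a(1/t)-t^{-1}\psi_a'(1/t),&t\ge1.\end{cases}$$

Let $\sigma_b=(f_b')^{-1}$ be the quantile function of $B_b$, extended by $0$ to the left of $[0,1]$ and by $1$ to the right. For $\lambda>0$ put

$$H_\lambda(t)=\sigma_b\Big(\frac{g_a(t)-\beta}{\lambda}\Big),\qquad u(\lambda)=\int g_aH_\lambda,\qquad v(\lambda)=\int f_b(H_\lambda),$$

where $\beta=\beta(\lambda)$ is the smallest nonnegative number for which $\int H_\lambda\le1$.

**Theorem 2.** *The points $(v(\lambda),u(\lambda))$, together with the origin, form the graph of a concave nondecreasing function $\Psi_{a,b}:[0,c_b]\to[0,c_a]$. A pair $(\epsilon,\tilde\epsilon)\in[0,c_a]\times[0,c_b]$ equals $(e_a,\tilde e_b)$ for some $P$ if and only if*

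$$\epsilon\le\Psi_{a,b}(\tilde\epsilon)\qquad\text{and}\qquad\tilde\epsilon\le\Psi_{b,a}(\epsilon).$$

*The pairs attained on finite alphabets are dense in this set.*

For top-1 errors, the two ends of the region have a simple description. Let

$$T_k=\sum_{i,j=1}^{k-1}\frac{ij}{i+j-1}.$$

**Corollary 2.** *Let $k,m\ge2$.*

*(i) As $\epsilon\to0$, we have $\Psi_{k,m}(\epsilon)\sim k^{-1}\sqrt{2T_k\,\epsilon/(m-1)}$.*

*(ii) Always $c_m-\tilde e_m\le k\,(c_k-e_k)$, and the factor $k$ is optimal.*

The "decoding strength" of [15] is the accuracy above chance divided by chance. By (ii), reversal changes it by a factor of at most $k$, and this is sharp.

The additive discrepancy is much smaller. Write $\Delta_a=\max_P|e_a-\tilde e_a|$.

**Theorem 3.** *(i) For every task, $\Delta_a\le1/4$, and $\sup_a\Delta_a=1/4$.*

*(ii) Let $\chi_k(y)=\int_0^y\big(1-(1-s)^{1/(k-1)}\big)\,ds$. For every $k\ge2$,*

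$$\Delta_k=\int\chi_k(g_k(t))\,dt<\frac{1-\log2}{2}.$$

*(iii) With $\gamma(t)=2t-(1+2t)e^{-1/t}$,*

$$\lim_{k\to\infty}\Delta_k=\int\big(1-\gamma+\gamma\log\gamma\big)\,dt\approx0.1465 .$$

The bounds also apply to classifiers that are far from the Bayes rule. Any classifier can be reversed, with the guarantee of Theorem 2, from knowledge of the marginals alone.

**Corollary 3.** *Fix marginals $P_X,P_Y$ on finite alphabets, a rule $\delta$ for the reverse task $b$, and $\epsilon\in[0,c_b]$. There is a single randomized rule for the forward task $a$ whose error is at most $\Psi_{a,b}(\epsilon)$ under every $P$ with these marginals for which $\delta$ has error at most $\epsilon$.*

### 2.4 High-dimensional estimator

The population values of $\hat I_{HD}$ in the two directions are

$$J_k=\tfrac12\,\pi_k^{-1}(e_k)^2,\qquad \tilde J_k=\tfrac12\,\pi_k^{-1}(\tilde e_k)^2.$$

The diagnostic proposed in [1] is to check that the estimate does not drift with $k$. The next result shows what can happen in reverse when this check is passed exactly and the forward estimate is correct.

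**Theorem 4.** *(i) For fixed $k$, the smallest $\tilde J_k$ compatible with $J_k=j$ is $(\frac12+o(1))j$ as $j\to\infty$.*

*(ii) Suppose that $J_k=I(X;Y)=\iota\in(0,\infty)$ for all $k\ge2$. Then $\tilde J_k\le\iota$ for all $k$, and $\tilde J_2\ge\iota/2$.*

*(iii) For every $\iota\in(0,\infty)$, some distribution satisfying the hypothesis of (ii) has $\tilde J_2=\iota/2$ and $\lim_{k\to\infty}\tilde J_k=0$.*

## 3 Examples

Jointly Gaussian vectors show no asymmetry. In canonical correlation coordinates, after the independent components are discarded, $(X,Y)$ and $(Y,X)$ have the same law.

A simple asymmetric example is a subject who lapses. With probability $p$ the response is blank, and otherwise it reveals a continuous stimulus exactly. This is the arc model with $W\sim\mathrm{Bernoulli}(p)$, so

$$e_k=p\Big(1-\frac1k\Big),\qquad \tilde e_k=p-\frac{1-(1-p)^k}{k}.$$

For $k=2$ and $p=0.1$, the errors are $5\%$ and $0.5\%$. Since $g_2=\frac12 1_{(0,1)}$, lapses trace out the whole curve $\Psi_{2,2}(\epsilon)=\sqrt{\epsilon/2}$.

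For large $k$, lapses are far from extremal, because their gap is at most $1/k$. The largest gap comes from arcs whose lengths vary on the scale $1/k$.

The table gives numerical values of $\Delta_k$ and of the constant in $\Psi_{k,k}(\epsilon)\sim C_k\sqrt\epsilon$. The proofs do not use these values.

| $k$ | 2 | 3 | 4 | limit |
|---|---|---|---|---|
| $\Delta_k$ | 0.125 | 0.138 | 0.142 | 0.1465 |
| $C_k$ | 0.707 | 0.694 | 0.681 | 0.640 |

## 4 Discussion

The direction of the task matters more for information estimates than for accuracies. Optimal top-1 accuracies never differ by more than about fifteen percentage points. Information estimates, however, depend on small errors or on accuracies near chance, and there the two directions can differ by large factors. Theorem 4 shows that stability in $k$ in one direction does not exclude this. Computing $\hat I_{HD}$ in both directions is therefore a separate check.

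Theorem 2 also gives a one-sided test of whether a classifier is close to the Bayes rule. If some reverse classifier has error $\epsilon$, then any forward classifier with error above $\Psi_{a,b}(\epsilon)$ can be improved. This conclusion requires independently sampled pairs. It does not directly cover benchmarks with several captions per image.

We have found the smallest reverse errors compatible with a complete forward curve, but not the largest. We have also not identified $\sup_k\Delta_k$ exactly: it lies between the limit and the bound in Theorem 3. The analogous question for logarithmic loss, which concerns the two halves of the contrastive objective in [6], is not treated here.

## References

[1] Zheng, C. Y., & Benjamini, Y. (2016). "Estimating mutual information from average classification error." arXiv:1606.05229.

[2] Kay, K. N., Naselaris, T., Prenger, R. J., & Gallant, J. L. (2008). "Identifying natural images from human brain activity." *Nature*, 452, 352–355.

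[3] Zheng, C. Y. (2017). *Supervised evaluation of representations.* PhD thesis, Stanford University.

[4] Zheng, C., Achanta, R., & Benjamini, Y. (2018). "Extrapolating expected accuracies for large multi-class problems." *J. Mach. Learn. Res.*, 19.

[5] Scotti, P. S., et al. (2023). "Reconstructing the mind's eye: fMRI-to-image with contrastive learning and diffusion priors." *NeurIPS*.

[6] Radford, A., et al. (2021). "Learning transferable visual models from natural language supervision." *ICML*.

[7] Polyanskiy, Y., Poor, H. V., & Verdú, S. (2010). "Channel coding rate in the finite blocklength regime." *IEEE Trans. Inf. Theory*, 56(5), 2307–2359.

[8] Elkayam, N., & Feder, M. (2026). "A pairwise-error-probability framework for one-shot information theory." arXiv:2608.06577.

[9] Yassaee, M. H., Aref, M. R., & Gohari, A. (2013). "A technique for deriving one-shot achievability results in network information theory." *ISIT*.

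[10] Li, C. T., & Anantharam, V. (2021). "A unified framework for one-shot achievability via the Poisson matching lemma." *IEEE Trans. Inf. Theory*, 67(5). arXiv:1812.03616.

[11] Barman, S., & Fawzi, O. (2018). "Algorithmic aspects of optimal channel coding." *IEEE Trans. Inf. Theory*, 64(2). arXiv:1508.04095.

[12] Esposito, A. R., Gastpar, M., & Issa, I. (2024). "Sibson α-mutual information and its variational representations." arXiv:2405.08352.

[13] Tomamichel, M., Berta, M., & Hayashi, M. (2014). "Relating different quantum generalizations of the conditional Rényi entropy." *J. Math. Phys.*, 55, 082206.

[14] Goc, D., & Flamich, G. (2024). "On channel simulation with causal rejection samplers." *ISIT*.

[15] Coutanche, M. N., Solomon, S. H., & Thompson-Schill, S. L. (2016). "A meta-analysis of fMRI decoding: Quantifying influences on human visual population codes." *Neuropsychologia*, 82, 134–141.

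[16] Khinchine, A. Ya. (1938). "On unimodal distributions." *Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.*, 2, 1–7.

[17] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed., Chapter 14. Springer.

## 5 Appendix

### 5.1 Extremality of the arc model

**Proof of Lemma 1.** The marginals of $L\,dQ$ are dominated by those of $P$. Hence $\int S_y=\int L(x,y)\,P_X(dx)\le1$ for almost every $y$, and likewise for $\tilde S_x$.

Let $N$ be a $Q$-null set carrying the singular part of $P$, and write $Y=Y_Z$. The event $\{(X_i,Y)\in N\}$ has probability zero given $Z=j\ne i$, so on this event the classifier knows that $Z=i$.

Outside these events, the observation given $Z=i$ has density $L_i=L(x_i,y)$ with respect to $P_X^k\times P_Y$. The Bayes rule lists the $r$ largest values. Its error is $1/k$ times the expectation, under this product measure, of the sum of the other $k-r$ values. That sum equals

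$$\int\big(\#\{i:L_i>t\}-r\big)_+\,dt.$$

Given $y$, the count is $\mathrm{Bin}(k,S_y(t))$, which proves the formula for $e_a$. The reverse formula is symmetric. $\Box$

**Proof of Lemma 2.** Put $s=F(\tau)$. The contribution of $t>\tau$ to the left side is at most

$$\tau s\int_\tau^\infty F\le\tau s\Big(1-\int_0^\tau F\Big)=\int_0^\tau s\,(1-\tau F).$$

It therefore suffices to show that $F\min\{\tau F,1\}+s(1-\tau F)\le F$ on $(0,\tau)$. Where $\tau F\ge1$, the first term equals $F$ and the second is nonpositive. Where $\tau F<1$, the inequality $s\le F$ bounds the sum by $\tau F^2+F(1-\tau F)=F$. $\Box$

**Proof of Theorem 1.** The construction of $W$ is Khinchine's decomposition of a density into uniform layers [16]. For Borel $A\subset(0,1]$ set

$$\Pr[W\in A]=\mathbf E\int S_Y(t)\,1\{S_Y(t)\in A\}\,dt,$$

and put the remaining mass at $0$. By Lemma 1 this is a probability law, and $e_a=\mathbf E\psi_a(W)$. Since $\psi_k$ has degree exactly $k-1$, the sequence $(e_k)$ determines the moments of $W$, and hence its law.

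Applying Lemma 2 to each $S_y$ gives, for all $\tau>0$,

$$\int_0^\tau H_W=\mathbf E\min\{\tau W,1\}=\mathbf E\int S_Y\min\{\tau S_Y,1\}\le\int_0^\tau S. \tag{1}$$

For nonincreasing $F$ and $\alpha>0$, we have

$$\int(F-\alpha)_+=\sup_{\tau\ge0}\Big(\int_0^\tau F-\alpha\tau\Big).$$

Thus (1) implies $\int(H_W-\alpha)_+\le\int(S-\alpha)_+$. Averaging over $\alpha=B_b$ and then using Jensen's inequality,

$$\int f_b(H_W)\le\int f_b(S)\le\mathbf E\int f_b(\tilde S_X)=\tilde e_b.$$

In the arc model, the endpoint $X-WV$ is uniform and independent of $(W,V)$. If the arc $y$ has length $w>0$, then $L(x,y)=1/w$ for $x$ on the arc and $L(x,y)=0$ elsewhere. Arcs of length zero form the singular part. Hence $S_y(t)=w\,1\{tw<1\}$ and $\tilde S_x=H_W$ for every $x$, and Lemma 1 gives both equalities. $\Box$

For constant $W$, the arc model plays the role of the random subset channel of [11], where the function $1-\psi_k$ also appears. That case is symmetric. The asymmetry comes from the variation in length.

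**Proof of Corollary 1.** Put $W^*=\min\{1,e^{-\imath}\}$. For $\tau\ge1$,

$$\mathbf E\min\{\tau W^*,1\}=\mathbf E_Q\min\{\tau,L\}=\int_0^\tau S.$$

By (1), $\mathbf E\min\{W,s\}\le\mathbf E\min\{W^*,s\}$ for $s\in(0,1]$. On $[0,1]$,

$$\psi_k(w)=\psi_k'(1)\,w-\int_0^1\psi_k''(s)\min\{w,s\}\,ds,$$

where $\psi_k'(1)\ge0$ and $\psi_k''\le0$. Hence $e_k=\mathbf E\psi_k(W)\le\mathbf E\psi_k(W^*)$. The right side is unchanged by exchanging $X$ and $Y$.

In the arc model with $W\equiv w\in[0,1]$, we have $e^{-\imath}=w$ and $e_k=\psi_k(w)$. So $F\ge\psi_k$ on $[0,1]$, and monotonicity handles $w>1$. $\Box$

### 5.2 The attainable region

**Proof of Theorem 2.** Write $a=(k,r)$ and $g=g_a$. Call a measurable function $H:(0,\infty)\to[0,1]$ *admissible* if $\int H\le1$.

*Step 1: the functions $H_W$.* Each $H_W$ is admissible. The function $g$ is bounded and is $O(t^{-2})$ at infinity. It is the derivative of $t\,\psi_a(\min\{1,1/t\})$, so $w\int_0^{1/w}g=\psi_a(w)$ for $w\in(0,1]$. By Fubini's theorem,

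$$\mathbf E\psi_a(W)=\int gH_W. \tag{2}$$

Conversely, let $H$ be admissible, nonincreasing, right-continuous, and constant on $(0,1)$. Then $H(t)=\Pr[\Lambda>t]$ for a random variable $\Lambda\in\{0\}\cup[1,\infty)$ with $\mathbf E\Lambda\le1$. Define

$$\Pr[W\in A]=\mathbf E[\Lambda;\ \Lambda\ge1,\ 1/\Lambda\in A]$$

for $A\subset(0,1]$, with the remaining mass at zero. Then $H_W=H$.

*Step 2: each $H_\lambda$ comes from an arc model.* We claim that $g_+$ is nonincreasing. At $t=1$, the function $g$ drops from $1-r/k$ to $1-2r/k$. For $t>1$, differentiating $\psi_a(w)=\int_0^1f_a'(ws)\,ds$ twice gives

$$g'(t)=t^{-3}\psi_a''(1/t)=\int_0^{1/t}s^2f_a'''(s)\,ds. \tag{3}$$

The beta density $f_a''$ is unimodal, so $f_a'''$ is first nonnegative and then nonpositive. By (3), $g$ is first nonincreasing and then nondecreasing on $(1,\infty)$, where either range may be empty. Since $g(t)\to0$, it is nonpositive on the second range. This proves the claim.

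The integral $\int\sigma_b((g-\beta)/\lambda)$ is nonincreasing in $\beta$ and vanishes at $\beta=1$. It is finite and continuous for $\beta>0$. As $\beta\downarrow0$, it tends to its possibly infinite value at zero. Therefore $\beta(\lambda)\in[0,1]$ exists and satisfies

$$\beta\Big(1-\int H_\lambda\Big)=0. \tag{4}$$

By the claim and Step 1, $H_\lambda=H_W$ for some $W$. The corresponding arc model has $(e_a,\tilde e_b)=(u(\lambda),v(\lambda))$.

*Step 3: optimality.* For each $t$, the strictly concave function $s\mapsto(g(t)-\beta)s-\lambda f_b(s)$ has its maximum over $[0,1]$ at $H_\lambda(t)$. Using (4), every admissible $H$ satisfies

$$\int gH-\lambda\int f_b(H)\le\beta+\int\big[(g-\beta)H-\lambda f_b(H)\big]\le u(\lambda)-\lambda v(\lambda). \tag{5}$$

The two ends are equal only if $H=H_\lambda$ almost everywhere. Comparison with $s=0$ also gives

$$0\le\lambda f_b(H_\lambda)\le gH_\lambda\le g_+. \tag{6}$$

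Combining Theorem 1, (2) and (5), we obtain for every $P$

$$e_a-\lambda\tilde e_b\le u(\lambda)-\lambda v(\lambda). \tag{7}$$

*Step 4: the curve.* Let $\lambda_n\to\lambda>0$, and take any subsequence on which $\beta(\lambda_n)$ converges. Then $H_{\lambda_n}$ converges pointwise, and the limit is admissible by Fatou's lemma. By (6), the integrals defining $u$ and $v$ converge too. Passing to the limit in (5) shows that the limit function is a maximizer at $\lambda$, so it equals $H_\lambda$ almost everywhere. Thus $u$ and $v$ are continuous.

As $\lambda\to\infty$, we have $H_\lambda\to0$ pointwise, so $(u,v)\to(0,0)$ by (6).

For the other endpoint, take $\beta_0=(1-2r/k)_+$ and $\lambda_0=c_a-\beta_0>0$. Then $\sigma_b((g-\beta_0)/\lambda_0)=1_{(0,1)}$. This function is admissible and satisfies (4), so the argument of Step 3 identifies it as the maximizer at $\lambda_0$. Hence $(u(\lambda_0),v(\lambda_0))=(c_a,c_b)$, and $v$ takes every value in $(0,c_b]$.

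For $z\ge0$ define

$$\Psi_{a,b}(z)=\inf_{\lambda>0}\big[u(\lambda)+\lambda(z-v(\lambda))\big].$$

Taking $H=0$ in (5) shows that it is nonnegative, and letting $\lambda\to\infty$ shows that $\Psi_{a,b}(0)=0$. It is concave and nondecreasing, and therefore continuous for $z>0$. By (5), $\Psi_{a,b}(v(\lambda))=u(\lambda)$. The necessity of the two stated inequalities follows from (7) and symmetry.

*Step 5: filling the region.* Let $U,U'$ be uniform variables, independent of $(X,Y)$, which are independent of each other with probability $\theta$ and equal otherwise. Replacing $(X,Y)$ by $((X,U),(Y,U'))$ replaces $L$ by $\theta L$. By Lemma 1, this multiplies all errors by $\theta$.

Let $(\epsilon,\tilde\epsilon)$ satisfy the two inequalities. By symmetry we may assume $\epsilon/c_a\ge\tilde\epsilon/c_b$. If $\tilde\epsilon=0$, then $\epsilon=0$ and we take $W\equiv0$.

Otherwise, $\Psi_{a,b}(z)-z\epsilon/\tilde\epsilon$ is nonnegative at $z=\tilde\epsilon$ and nonpositive at $z=c_b$, so it vanishes at some $z\in[\tilde\epsilon,c_b]$. Take the arc model with errors $(\Psi_{a,b}(z),z)$ and scale by $\theta=\tilde\epsilon/z$.

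Finally, quantize $X$ and $Y$ along refining finite partitions that generate their Borel $\sigma$-fields. In each direction the posterior of $Z$ converges almost surely, by martingale convergence. Hence both Bayes errors converge, which proves density. $\Box$

For the next two proofs we record some facts about $r=1$. Here $f_k'''\le0$, so $g_k$ is nonincreasing by (3), and hence nonnegative. Also $\sigma_k(y)=1-(1-y)^{1/(k-1)}$ on $[0,1]$. Finally,

$$\int g_k=\psi_k'(0)=\frac{k-1}2,\qquad \int g_k^2=\int_0^1\psi_k'(w)^2\,dw=\frac{T_k}{k^2}. \tag{8}$$

To obtain the second identity, substitute $w=1/t$ on $t>1$ and use

$$(\psi_k/w-\psi_k')^2=(\psi_k')^2-(\psi_k^2/w)'.$$

The boundary term cancels the contribution $\psi_k(1)^2$ of $t<1$. Then expand $\psi_k'(w)=k^{-1}\sum_{j=1}^{k-1}j(1-w)^{j-1}$.

**Proof of Corollary 2.** (i) Since $\sigma_m(y)\le y$ for $y\ge0$, we have $\beta(\lambda)=0$ for large $\lambda$. Moreover $\lambda H_\lambda\le g_k$, and $\lambda H_\lambda\to g_k/(m-1)$ pointwise. Also $f_m(s)\le(m-1)s^2/2$, with ratio tending to one as $s\to0$. Dominated convergence and (8) give

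$$\lambda u(\lambda)\to\frac{T_k}{k^2(m-1)},\qquad \lambda^2v(\lambda)\to\frac{T_k}{2k^2(m-1)}.$$

Eliminating $\lambda$ proves (i).

(ii) The inequality is (7) at $\lambda_0=1/k$. For sharpness, let $\lambda>1/k$. If $H_\lambda$ vanishes on $(1,\infty)$, then $\beta\ge1-2/k$, which forces $H_\lambda<1$ on $(0,1)$. Thus $H_\lambda\ne1_{(0,1)}$, and (5) is strict for $H=1_{(0,1)}$. This reads

$$c_m-v(\lambda)>\lambda^{-1}\big(c_k-u(\lambda)\big),$$

so no factor smaller than $k$ is valid. $\Box$

**Proof of Theorem 3.** By symmetry and (7), $\Delta_a=u(1)-v(1)$ with $b=a$, and an arc model attains this value.

(i) For $\alpha,w>0$,

$$\frac{(w-\alpha)_+}{w}\le w\int_0^{1/w}(1-2\alpha t)_+\,dt,$$

since the right side is nonnegative, and equals $1-\alpha/w$ if the positive part is removed. Therefore

$$\mathbf E\Big[\frac{(W-\alpha)_+}{W};\,W>0\Big]\le\int(1-2\alpha t)_+H_W\le\int(H_W-\alpha)_++\frac14 .$$

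The last step uses $H_W\le(H_W-\alpha)_++\alpha$. Averaging over $\alpha=B_a$ gives $\Delta_a\le1/4$.

For $a=(2r,r)$ and $W\sim\mathrm{Bernoulli}(1/2)$, we have $e_a=1/4$, while $\tilde e_a=\mathbf E(\frac12-B_a)_+\to0$ as $r\to\infty$.

(ii) Define $G(t)=1-2t/k$ on $[0,1]$ and $G=g_k$ on $(1,\infty)$. This function is continuous and convex, and decreases from $1$ to $0$. For $k=2$ this is clear. For $k\ge3$ and $t>1$, (3) gives

$$G'(t)=-(k-1)(k-2)\int_0^{1/t}s^2(1-s)^{k-3}\,ds,$$

which increases from $-2/k$ to $0$.

The inverse of $G$ on $(0,1)$ is also convex, so $\rho=-(G^{-1})'$ is nonincreasing. Suppose that $F\ge0$, $F(0)=0$, and $F(y)/y^p$ is nondecreasing. Apply Chebyshev's inequality for oppositely monotone functions to $F/y^p$ and $\rho$, under the density $(p+1)y^p$ on $(0,1)$. This gives

$$\int F(G)=\int_0^1F\rho\le(p+1)\Big(\int_0^1F\Big)\int G^p. \tag{9}$$

On $(0,1)$, the function $G$ has mean $1-1/k=g_k$ and variance $1/(3k^2)$.

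The function $\sigma_k$ is convex, with $\int_0^1\sigma_k=1/k$. Jensen's inequality, (9) with $p=1$, and (8) give

$$\int\sigma_k(g_k)\le\int\sigma_k(G)\le\frac{k-1}k<1.$$

Hence $\beta(1)=0$. Since $y\sigma_k(y)-f_k(\sigma_k(y))=\chi_k(y)$, the formula for $\Delta_k$ follows.

For the bound, note that the power series of $\chi_k$ has nonnegative coefficients and starts with $y^2/(2(k-1))$. So $\chi_k''\ge1/(k-1)$ and $\chi_k(y)/y^2$ is nondecreasing. Also $\int_0^1\chi_k=1/(2(2k-1))$. Strong convexity applied on $t\in(0,1)$, followed by (9) with $p=2$, gives

$$\Delta_k\le\int\chi_k(G)-\frac1{6k^2(k-1)}\le\frac{3T_k+1}{2k^2(2k-1)}-\frac1{6k^2(k-1)}. \tag{10}$$

For $k=2,3,4$, the values of $3T_k+1$ are $4$, $14$ and $172/5$. In each case the right side of (10) is below $0.151<(1-\log2)/2$.

For larger $k$, put $D_k=\sum_{i=k}^{2k-2}1/i$. From the definitions,

$$T_{k+1}-T_k=2k(k-1)(1-D_k)+\frac{k^2}{2k-1},\qquad D_{k+1}-D_k=\frac1{2k(2k-1)}.$$

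Induction from $T_2=1$ gives

$$3T_k=(k-1)^2(2k-1)-2k(k-1)(k-2)D_k.$$

Since $1+s\ge2\sqrt s$,

$$\log2-D_k=\int_0^1\frac{s^{2k-2}}{1+s}\,ds\le\frac1{4k-3}.$$

Substitution yields

$$k(2k-1)(1-\log2)-\frac{3T_k+1}k\ge\Big(\frac72-5\log2\Big)k+4\log2-\frac{23}8-\frac5{8(4k-3)}.$$

The right side increases with $k$ and exceeds $0.03$ at $k=5$. So for all $k\ge5$, the first term on the right of (10) is already below $(1-\log2)/2$.

(iii) Write $\Delta_k=\int k\chi_k(g_k(kt))\,dt$. Direct calculation gives $g_k(kt)\to1-\gamma(t)$, and $k\chi_k(y)\to y+(1-y)\log(1-y)$ locally uniformly on $[0,1)$. Furthermore, $k\chi_k(y)\le k\chi_k(1)y^2=y^2$. Monotonicity and (8) give $g_k(kt)\le\min\{1,1/(2t)\}$, so dominated convergence applies. $\Box$

**Proof of Corollary 3.** With the marginals fixed, the error of any rule is affine in $P$. The laws under which $\delta$ has error at most $\epsilon$ therefore form a compact convex set, which we may assume is nonempty. Each such law has $\tilde e_b\le\epsilon$, so it admits a forward rule with error at most $\Psi_{a,b}(\epsilon)$. There are finitely many deterministic forward rules. By von Neumann's minimax theorem, one mixture of them satisfies the bound for all these laws. $\Box$

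### 5.3 The estimator

**Proof of Theorem 4.** (i) We have

$$\Phi(-\mu/\sqrt2)=\pi_2(\mu)\le\pi_k(\mu)\le(k-1)\pi_2(\mu),$$

so $-\log\pi_k(\sqrt{2j})\sim j/2$. The largest $\tilde e_k$ compatible with $e_k=\epsilon$ is $\Psi_{k,k}(\epsilon)$. By Corollary 2, its logarithm is asymptotic to $\frac12\log\epsilon$.

(ii) We compare accuracy and information through quantile functions, as in [3]. Finite information excludes a singular part. Let $q_y$ be the quantile function of $L(X,y)$ for $X\sim P_X$, and put $\bar q=\mathbf E q_Y$. The proof of Lemma 1 gives

$$1-e_k=\frac1k\,\mathbf E\max_{i\le k}L_i=\int_0^1\bar q(s)s^{k-1}\,ds. \tag{11}$$

Put $\mu=\sqrt{2\iota}$. Let $\nu$ be the law of $e^{\mu\xi-\mu^2/2}$, with quantile function $q_0$. A change of variables gives

$$\int_0^1q_0(s)s^{k-1}\,ds=1-\pi_k(\mu). \tag{12}$$

Both $\bar q$ and $q_0$ integrate to one. By hypothesis their other moments also agree, so $\bar q=q_0$ almost everywhere. Jensen's inequality now gives

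$$\iota=\int_0^1\mathbf E[q_Y\log q_Y]\ge\int_0^1q_0\log q_0=\iota .$$

Strict convexity forces $q_y=q_0$ almost everywhere, for almost every $y$. Thus $S_Y=S$ almost surely, and $\tilde e_k\ge\int f_k(S)=e_k$. This means $\tilde J_k\le\iota$.

Under $Q$, the law of $L$ is $\nu$. Corollary 1 therefore gives

$$\tilde e_2\le\tfrac12\mathbf E_Q\min\{L,1\}=\Phi(-\mu/2)=\pi_2(\mu/\sqrt2), \tag{13}$$

which is the inequality $\tilde J_2\ge\iota/2$.

(iii) We use the two-point decomposition from the Skorokhod embedding [17]. Put

$$d=\int(\ell-1)_+\,\nu(d\ell)=\int(1-\ell)_+\,\nu(d\ell).$$

Draw $(\ell,h)$ from the probability measure $d^{-1}(h-\ell)\,\nu(d\ell)\,\nu(dh)$ on $\{\ell<1<h\}$, and put $s=(1-\ell)/(h-\ell)$. Let $X=(\ell,h,\Theta)$, where $\Theta$ is an independent uniform point on the circle. Given $X$, let $Y$ have density $h$ on $[\Theta,\Theta+s]$ and density $\ell$ elsewhere on the circle.

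Then $Y$ is uniform, and $L$ is this conditional density. For every fixed $y$, the value $L(X,y)$ is $h$ with conditional probability $s$, and $\ell$ otherwise. Since $(h-\ell)s=1-\ell$ and $(h-\ell)(1-s)=h-1$, its law is $\nu$. By (11) and (12), $J_k=I(X;Y)=\iota$ for all $k$.

In the reverse direction, Lemma 1 with $f_2(s)=s^2/2$ gives

$$\tilde e_2=\tfrac12\mathbf E[\ell+(h-\ell)s^2]=\tfrac12\mathbf E[\ell(1-s)+s]=\tfrac12\mathbf E_Q\min\{L,1\}.$$

So (13) is an equality, and $\tilde J_2=\iota/2$.

Finally, the reverse form of (11) gives, for every $k$,

$$k(1-\tilde e_k)\le\mathbf E h\le d^{-1}\int h^2\,\nu(dh)<\infty.$$

On the other hand, for each $\eta>0$, identity (12) shows that $k(1-\pi_k(\eta))$ is the expected maximum of $k$ independent copies of $e^{\eta\xi-\eta^2/2}$. This tends to infinity. Hence $\tilde e_k>\pi_k(\eta)$, and so $\tilde J_k<\eta^2/2$, for all large $k$. Since $\eta$ is arbitrary, $\tilde J_k\to0$. $\Box$
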